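\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\dto}{\stackrel{d}{\longrightarrow}}

\begin{document}
\title{Gumbel limits for scan statistics in time series of graphs, one matching at a time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A change-point in a time series of graphs can be detected by scanning for a vertex whose activity has jumped. For stochastic block models, Wang, Tang, Park and Priebe described two degree-based scan statistics as maxima of asymptotically Gumbel variables, one for each block. This paper gives a short proof of their theorem. Splitting the vertex pairs into matchings turns the vector of locality statistics into a sum of independent bounded vectors. A Taylor expansion replaces that sum by a Gaussian vector, which on each block is an i.i.d.\ sample plus a common shift. No moderate deviation estimate, Poisson approximation or normal comparison theorem is used. We also determine the admissible normalizing constants, prove that the blocks are asymptotically independent, and show that a companion Gumbel limit stated for neighborhoods of radius one does not hold.
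\end{abstract}

\section{Introduction}
A burst of communication within a small group may barely affect global summaries of a dynamic network. Scan statistics look for such a burst by comparing each vertex with its own past and reporting the largest change. To calibrate the resulting test, one needs the distribution of a maximum of many dependent counts. The main theorem of Wang, Tang, Park and Priebe \cite[Theorem~1]{WTPP} gives Gumbel limits for these maxima in a stochastic block model. It covers two locality statistics, $\Psi$ and $\Phi$, both before and at the change-point.

The argument in \cite{WTPP} combines a central limit theorem for one vertex, a correlation bound, and Berman's theorem on Gaussian maxima. It refers to another paper for composing these limits. That step needs more than the central limit theorem, because a maximum over $m$ vertices is decided by events of probability about $1/m$.

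The proofs we know of for the closely related maximum degree have two parts: a sharp asymptotic for the tail of one degree, and an argument that large degrees occur almost independently. For the second part, Bollob\'as \cite{Bol} computes all factorial moments. Malinovsky \cite{Mal} uses the Stein--Chen method, as do Mukherjee and Sen \cite{MS} for a model with two blocks. Isaev, Rodionov, Zhang and Zhukovskii \cite{IRZZ} use an elementary mixing inequality and a decoupling lemma. See also \cite[Proposition~4.1]{CLO} for row sums of Wigner matrices. These methods can be adapted to the present model, where the first part becomes a Cram\'er-type moderate deviation theorem for sums and differences of binomials.

In this paper, we dispense with both parts. Give the pair $\{u,v\}$ the color $u+v \bmod n$, where $n$ is the number of vertices. Each color class is a matching, so it contributes a bounded amount to every vertex, and different classes are independent. We replace the $n$ contributions by Gaussian vectors, one at a time, and then read off the Gaussian maximum. The only limit theorem needed is the one for the maximum of i.i.d.\ normal variables.

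The ingredients are known. The replacement method is Lindeberg's \cite{Lin}. It was applied to smoothed maxima by Chatterjee \cite{Cha05}, and Chernozhukov, Chetverikov and Kato \cite{CCK13,CCK14} proved far-reaching Gaussian approximations for maxima. Our Lemma~\ref{lem} is a weak form of such results, proved here in full. Heiny et al.\ \cite{HJPQ} derive Gumbel limits by Gaussian approximation for statistics that are given as sums over independent observations. The coloring is the usual round-robin schedule, and grouping pairs into matchings is familiar from Hoeffding's work on $U$-statistics \cite{Hoe}. Our contribution is the observation that, after this grouping, the crudest form of Lindeberg's argument proves the whole theorem.

Sections~\ref{sec:model} and~\ref{sec:stat} define the model and the statistics. Section~\ref{sec:k0} states the theorem and two corollaries, \S~\ref{sec:k1} concerns radius one, and \S~\ref{sec:disc} concludes. Proofs are in the Appendix.

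\subsection{Notation}
Graphs are simple, with vertex set $[n]=\{1,\dots,n\}$. As in \cite{WTPP}, $[n_i]$ denotes the $i$th block, which has $n_i$ vertices. We write $N[v;G]$ for the set consisting of $v$ and its neighbors in $G$. For vectors, $\|x\|=\max_v|x_v|$, and inequalities and addition of scalars are coordinatewise.

The standard Gumbel law $\mathcal G(0,1)$ has distribution function $\exp(-e^{-x})$. Put
\[
a_m=\sqrt{2\log m}\Bigl(1-\frac{\log\log m+\log 4\pi}{4\log m}\Bigr),\qquad b_m=\frac1{\sqrt{2\log m}} .
\]
For i.i.d.\ standard normal $\eta_1,\eta_2,\dots$ it is classical \cite[Theorem~1.5.3]{LLR} that
\begin{equation}\label{eq:iid}
\bigl(\max_{v\le m}\eta_v-a_m\bigr)/b_m\dto\mathcal G(0,1)\qquad (m\to\infty).
\end{equation}

\section{Change-point detection in the stochastic block model}\label{sec:model}
We work in the setting of \cite[\S~V]{WTPP}. Fix $B\ge2$, $p\in(0,1)$, $\delta\in(0,1-p]$ and $h_2,\dots,h_{B-1}\in[0,1]$, and set $h_1=h_B=p$. The vertices are partitioned into blocks $[n_1],\dots,[n_B]$ that do not change in time, with $n_1=\Theta(n)$.

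The edge indicators $A_t(u,v)$ of the graphs $G_t$ are independent over times and unordered pairs. A pair meeting two blocks is an edge with probability $p$. Before the change-point $t^*$, a pair inside $[n_i]$ is an edge with probability $h_i$. From $t^*$ on, the probability inside $[n_B]$ is $p+\delta$, and the others are unchanged.

We consider one time $t\le t^*$, so that $t<t^*$ is the null case and $t=t^*$ is the alternative. To treat them together, put
\[
\delta_i=\delta\,\mathbf 1_{\{i=B,\ t=t^*\}},\qquad q_i=h_i+\delta_i .
\]
The edge probability inside $[n_i]$ is then $h_i$ at time $t-1$ and $q_i$ at time $t$.

All block sizes tend to infinity, at arbitrary rates for $i\geq 2$. This is implicit in \cite{WTPP}, since a block of fixed size yields a maximum of finitely many normal variables in the limit.

\section{Locality statistics}\label{sec:stat}
Let $\Psi_{t;0}(v)$ be the degree of $v$ in $G_t$, and let $\Phi_{t,t';0}(v)$ be its degree in $G_t\cap G_{t'}$. For $J=\Psi$ and $J=\Phi$ respectively, the change at $v$ is measured by
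\[
\widetilde J(v)=\Psi_{t;0}(v)-\Psi_{t-1;0}(v),\qquad
\widetilde J(v)=\Phi_{t,t;0}(v)-\Phi_{t,t-1;0}(v).
\]
The scan statistic is $S_{1,0,0}(t;J)=\max_{v}\widetilde J(v)$. Its subscripts, taken from \cite{WTPP}, indicate one step of vertex normalization, no temporal normalization, and radius zero.

Both versions of $\widetilde J$ are row sums of a symmetric array with zero diagonal:
\begin{equation}\label{eq:X}
\widetilde J(v)=\sum_{u\in[n]}X_{vu},\qquad
X_{vu}=\begin{cases}
A_t(u,v)-A_{t-1}(u,v), & J=\Psi,\\
A_t(u,v)\,(1-A_{t-1}(u,v)), & J=\Phi.
\end{cases}
\end{equation}
The entries lie in $[-1,1]$ and are independent over unordered pairs. Their variance is $c_0$ between blocks and $c_i$ inside $[n_i]$, where
\begin{align*}
\Psi:\quad& c_0=2p(1-p), && c_i=q_i(1-q_i)+h_i(1-h_i),\\
\Phi:\quad& c_0=\kappa(p):=p(1-p)\bigl(1-p(1-p)\bigr), && c_i=q_i(1-h_i)\bigl(1-q_i(1-h_i)\bigr).
\end{align*}
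Note that $c_1=c_0$. Hence, for $v\in[n_i]$, the variance of $\widetilde J(v)$ is
\begin{equation}\label{eq:var}
\sigma_i^2=(n-n_i)c_0+(n_i-1)c_i\ \ge\ (n_1-1)c_0=\Theta(n).
\end{equation}
Its mean is $(n_i-1)\delta_i$ for $\Psi$, and $(n-n_i)p(1-p)+(n_i-1)q_i(1-h_i)$ for $\Phi$. In both cases the mean is within $1$ of
\begin{equation}\label{eq:mean}
m_i=\begin{cases}
n_i\delta_i, & J=\Psi,\\
np(1-p)+n_i\bigl(h_i(1-h_i)-p(1-p)\bigr)+n_i\delta_i(1-p), & J=\Phi.
\end{cases}
\end{equation}

\section{Limiting properties of $S_{1,0,0}(t;\cdot)$}\label{sec:k0}
\begin{theorem}[{\cite[Theorem~1]{WTPP}}]\label{thm}
Let $J\in\{\Psi,\Phi\}$ and $t\le t^*$, and set
\[
W_i=\max_{v\in[n_i]}\widetilde J(v),\qquad \mu_i=m_i+a_{n_i}\sigma_i,\qquad \gamma_i=b_{n_i}\sigma_i .
\]
Then $S_{1,0,0}(t;J)=\max_{1\le i\le B}W_i$, and for every $i$,
\[
\frac{W_i-\mu_i}{\gamma_i}\dto\mathcal G(0,1).
\]
\end{theorem}

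To recover the notation of \cite{WTPP}, write $\sigma_i^2=Cnp(1-p)$ for $\Psi$ and $\sigma_i^2=Cn\kappa(p)$ for $\Phi$. Then $(\mu_i,\gamma_i)$ is their $(\mu_0,\gamma_0)$ when $t<t^*$ and their $(\mu_A,\gamma_A)$ when $t=t^*$.

The statement in \cite{WTPP} does not specify $C$. The proof there computes it as a variance ratio, separately for each block, statistic and hypothesis, and passes to the limit in some terms. We have used the exact ratio. The next corollary finds every other choice that works, so our proof covers each reading of $C$ under which the statement is true.

\begin{corollary}\label{cor:C}
In the definitions of $\mu_i$ and $\gamma_i$, one may replace $\sigma_i$ by a deterministic $s=s(n)>0$ if and only if $(\sigma_i^2/s^2-1)\log n_i\to0$. In particular, one may take $C=2$ for $\Psi$, or $C=1$ for $\Phi$, if and only if
\begin{equation}\label{eq:cond}
(c_i-c_0)\,n_i\log n_i=o(n).
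\end{equation}
\end{corollary}

Condition \eqref{eq:cond} always holds for $i=1$. A single constant therefore serves all blocks under both hypotheses exactly when \eqref{eq:cond} holds for all of them. This includes the block sizes of order $\sqrt{n\log n}$ used for the power comparison in \cite{WTPP}.

The law of $S_{1,0,0}$ depends on the joint law of the $W_i$, which Theorem~\ref{thm} does not describe. The same proof supplies it.

\begin{corollary}\label{cor:joint}
The $B$ variables $(W_i-\mu_i)/\gamma_i$ converge jointly to independent $\mathcal G(0,1)$ variables, and
\[
\sup_{x\in\mathbb R}\Bigl|\Prob\bigl(S_{1,0,0}(t;J)\le x\bigr)-\prod_{i=1}^B\exp\bigl(-e^{-(x-\mu_i)/\gamma_i}\bigr)\Bigr|\to0 .
\]
\end{corollary}

With $t<t^*$ this gives critical values of asymptotically exact level. With $t=t^*$ it gives the power up to $o(1)$.

\section{Fluctuations of $S_{1,0,1}(t;\Phi)$}\label{sec:k1}
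This section is not needed for Theorem~\ref{thm}. It explains why we do not also reprove the companion result \cite[Theorem~5]{WTPP}. Let $\Phi_{t,t';1}(v)$ count the edges of $G_{t'}$ with both ends in $N[v;G_t]$, and put
\[
W_i'=\max_{v\in[n_i]}\bigl(\Phi_{t,t;1}(v)-\Phi_{t,t-1;1}(v)\bigr),\qquad S_{1,0,1}(t;\Phi)=\max_i W_i'.
\]
That result asserts a Gumbel limit for $W_i'$ on the scale $b_{n_i}\sqrt{Cn^2p^3(1-p)}$, which is $o(n)$. No limit law holds on such a scale.

\begin{proposition}\label{prop}
For any block $i$ and any $t\le t^*$, there is no deterministic sequence $\mu'$ such that $(W_i'-\mu')/n\to0$ in probability.
\end{proposition}

The discrepancy comes from the covariance calculation in \cite[Lemma~7]{WTPP}. It omits the edges among the common neighbors of two vertices, which are counted at both.

\section{Conclusion \& Discussion}\label{sec:disc}
The proof of Theorem~\ref{thm} rests on the choice of what to replace at each step. Smoothing a maximum over a width $1/\lambda$ makes each Lindeberg replacement cost about $\lambda^3$, and resolving the Gumbel scale requires $\lambda\gg n^{-1/2}$. Replacing single pairs gives the bound $n^2\lambda^3$, which diverges. In the maximum norm, however, a whole matching contributes no more than a single pair can. The total cost falls to about $n\lambda^3$, which is small for $\lambda=n^{-0.4}$.

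We have not determined the correct limit law at radius one. Proposition~\ref{prop} does not decide the power comparison between $\Psi$ and $\Phi$ that \cite{WTPP} draws in that case.

\appendix[Proofs of the stated results]
We begin with the one lemma needed for Theorem~\ref{thm}.

\begin{lemma}\label{lem}
Let $Y=Y^1+\dots+Y^n$ be a sum of independent centered random vectors in $\mathbb R^d$, where $d\le n$ and $\|Y^j\|\le2$. Let $Z$ be a centered Gaussian vector with the covariance of $Y$, and put $r=n^{0.45}$. Then, uniformly in $y\in\mathbb R^d$,
\[
\Prob(Z\le y-2r)-o(1)\ \le\ \Prob(Y\le y)\ \le\ \Prob(Z\le y+2r)+o(1).
\]
\end{lemma}

\begin{proof}
Put $\lambda=n^{-0.4}$, $\varepsilon=ne^{-\lambda r}=o(1)$ and
\[
f_y(x)=\Bigl(1+\sum_{v=1}^d e^{\lambda(x_v-y_v)}\Bigr)^{-1}.
\]
Then $\mathbf 1_{\{x\le y-r\}}-\varepsilon\le f_y(x)\le\mathbf 1_{\{x\le y+r\}}+\varepsilon$. Using this at $y+r$ and $y-r$, it suffices to show that $\E f_y(Y)-\E f_y(Z)\to0$ uniformly in $y$.

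For $x,w\in\mathbb R^d$, the function $Q(s)=1/f_y(x+sw)$ satisfies $Q\ge1$ and $|Q^{(k)}|\le(\lambda\|w\|)^kQ$. Therefore
\[
|(1/Q)'''|=\Bigl|-\frac{Q'''}{Q^2}+\frac{6Q'Q''}{Q^3}-\frac{6(Q')^3}{Q^4}\Bigr|\le13\lambda^3\|w\|^3 ,
\]
and $f_y(x+w)$ is within $3\lambda^3\|w\|^3$ of its second-order Taylor polynomial about $x$.

Write $Z=Z^1+\dots+Z^n$, where $Z^j$ is centered Gaussian with the covariance of $Y^j$ and all $2n$ summands are independent. The coordinates of $Z^j$ have variance at most $4$, so Jensen's inequality gives
\[
\E\|Z^j\|^3\le\Bigl(\sum_v\E|Z^j_v|^{30}\Bigr)^{1/10}=O(n^{0.1}).
\]
With $H_j=\sum_{k<j}Y^k+\sum_{k>j}Z^k$, we have
\[
\E f_y(Y)-\E f_y(Z)=\sum_{j=1}^n\E\bigl[f_y(H_j+Y^j)-f_y(H_j+Z^j)\bigr].
\]
Expand about $H_j$. The terms of order at most two cancel in expectation, because $Y^j$ and $Z^j$ are independent of $H_j$ and have equal means and covariances. The remainders total $O(n\cdot\lambda^3\cdot n^{0.1})=O(n^{-0.1})$.
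\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}]
The identity $S_{1,0,0}=\max_iW_i$ holds because the blocks partition $[n]$. Fix $i$, and let $Y_v=\widetilde J(v)-\E\widetilde J(v)$ for $v\in[n_i]$.

\emph{Matchings.} Reading vertex labels modulo $n$, define
\begin{equation}\label{eq:match}
Y^j_v=X_{v,\,j-v}-\E X_{v,\,j-v},\qquad j=1,\dots,n .
\end{equation}
By \eqref{eq:X}, $Y=\sum_jY^j$ and $\|Y^j\|\le2$. The vector $Y^j$ involves only pairs whose sum is $j$ modulo $n$, so the $Y^j$ are independent. Thus Lemma~\ref{lem} applies to $Y$.

\emph{The Gaussian maximum.} Each $Y_v$ has variance $\sigma_i^2$. Distinct coordinates $Y_u$ and $Y_v$ share only the term $X_{uv}$, so their covariance is $c_i$. We may therefore take
\[
Z_v=\sqrt{\sigma_i^2-c_i}\;\eta_v+\sqrt{c_i}\;\eta_0 ,
\]
with $\eta_0$ and the $\eta_v$ i.i.d.\ standard normal. Since $c_i\le1$, the first coefficient is within $1$ of $\sigma_i$. By \eqref{eq:iid},
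\[
\max_vZ_v=\sigma_i\max_{v\in[n_i]}\eta_v+O_{\Prob}(\sqrt{\log n}).
\]
By \eqref{eq:var}, $\gamma_i=\Omega(\sqrt{n/\log n})$, so \eqref{eq:iid} yields $(\max_vZ_v-a_{n_i}\sigma_i)/\gamma_i\dto\mathcal G(0,1)$.

\emph{Transfer.} Apply Lemma~\ref{lem} with every coordinate of $y$ equal to $a_{n_i}\sigma_i+x\gamma_i$. As $r=o(\gamma_i)$ and the Gumbel law is continuous,
\[
\Prob\bigl(\max_vY_v\le a_{n_i}\sigma_i+x\gamma_i\bigr)\to\exp(-e^{-x}).
\]
Finally, $W_i-m_i$ is within $1$ of $\max_vY_v$ by \eqref{eq:mean}, and $\gamma_i\to\infty$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:C}]
Let $U=(W_i-\mu_i)/\gamma_i$ and $\rho=\sigma_i/s$. Replacing $\sigma_i$ by $s$ turns $U$ into $\rho U+\theta$, where $\theta=(\rho-1)a_{n_i}/b_{n_i}$. By the convergence of types theorem \cite[Theorem~1.2.3]{LLR}, $\rho U+\theta$ has the same nondegenerate limit as $U$ if and only if $\rho\to1$ and $\theta\to0$. Since $a_{n_i}/b_{n_i}\sim2\log n_i$, this is equivalent to $(\rho^2-1)\log n_i\to0$. The two stated values of $C$ correspond to $s^2=nc_0$, for which $\rho^2-1=(n_i(c_i-c_0)-c_i)/(nc_0)$.
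\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:joint}]
Use \eqref{eq:match} for all $v\in[n]$, and let $Z$ be the corresponding Gaussian vector. Let $K$ be the $B\times B$ matrix with diagonal $c_1,\dots,c_B$ and all other entries $c_0$. Its entries lie in $[0,1]$, so $K+BI$ is diagonally dominant and positive definite. Take $\zeta\sim\mathcal N(0,BI)$ independent of $Z$, and $\zeta'\sim\mathcal N(0,K+BI)$ independent of the $\eta_v$. Writing $i(v)$ for the block of $v$ and comparing covariances gives
\[
\bigl(Z_v+\zeta_{i(v)}\bigr)_{v\in[n]}\stackrel d=
\Bigl(\sqrt{\sigma_{i(v)}^2-c_{i(v)}}\;\eta_v+\zeta'_{i(v)}\Bigr)_{v\in[n]} .
\]
Both $\zeta$ and $\zeta'$ are $O_{\Prob}(1)$, and the maxima of $\eta$ over different blocks are independent. Hence the normalized block maxima of $Z$ converge to independent Gumbel variables. Lemma~\ref{lem}, with $y_v=a_{n_i}\sigma_i+x_i\gamma_i$ for $v\in[n_i]$, transfers this to the $W_i$.

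The limiting joint distribution function is continuous, so the convergence is uniform in $(x_1,\dots,x_B)$. Taking $x_i=(x-\mu_i)/\gamma_i$ gives the second claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop}]
We use a perturbation argument of the kind developed by Chatterjee \cite{Cha19}. Form $\widehat G$ from $G_{t-1}$ by adding each missing edge inside $[n_1]$ independently with probability $1/n$. Let $\widehat W$ be $W_i'$ computed with $\widehat G$ in place of $G_{t-1}$.

The edge probability inside $[n_1]$ has risen from $p$ to $p+(1-p)/n$. The likelihood ratio $L$ of $(\widehat G,G_t)$ with respect to $(G_{t-1},G_t)$ therefore satisfies
\[
\E L^2=\Bigl(1+\frac{1-p}{pn^2}\Bigr)^{\binom{n_1}2}\le e^{1/(2p)} .
\]
By Cauchy--Schwarz, events of vanishing probability for the original pair also have vanishing probability for the perturbed pair. If $W_i'=\mu'+o_{\Prob}(n)$, it follows that $\widehat W=\mu'+o_{\Prob}(n)$, and so $W_i'-\widehat W=o_{\Prob}(n)$.

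On the other hand, the perturbation lowers the statistic at $v$ by the number $R_v$ of added edges inside $N[v;G_t]$. Given $G_t$,
\[
R_v\sim\mathrm{Bin}\Bigl(\binom{d_v}{2},\frac{1-p}{n}\Bigr),\qquad d_v=\bigl|N[v;G_t]\cap[n_1]\bigr| .
\]
By Chernoff's bound, a binomial variable with mean $M$ is below $M/2$ with probability at most $e^{-M/8}$. Each $d_v$ stochastically dominates $\mathrm{Bin}(n_1,p)$, so a union bound gives $\min_vd_v\ge pn_1/2$ with probability tending to one. On that event, for large $n$, every $R_v$ has conditional mean at least $2\epsilon n$, where $\epsilon>0$ is a constant. A second union bound gives $\min_vR_v\ge\epsilon n$ with probability tending to one. Then $W_i'-\widehat W\ge\epsilon n$, a contradiction.
\end{proof}

\end{document}
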